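# The dimension of Koopman models over long horizons: an exact spectral law and a variational principle

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the least number of observables with which a Koopman model can predict a nonlinear flow, to accuracy $\varepsilon$, on a long interval $[0,T]$. For the mean-square error, and for a class of flows that includes volume-preserving flows and flows with hyperbolic attractors, this number is $(R(\varepsilon)+o(1))T$. The rate $R$ is an explicit function of the absolutely continuous spectrum, and it is attained by Galerkin projections of the Koopman operator. For predictions that hold for all initial conditions we prove a variational principle, valid for every flow. In particular, the dimension is $o(T)$ at every accuracy if and only if the coordinates have singular spectrum under every invariant measure, ergodic or not.

The principle extends to errors that are also uniform in time, provided the model may be non-autonomous. For autonomous models it then fails. Using Szemerédi's theorem, we construct a smooth flow whose invariant measures are carried by equilibria and one periodic orbit, and which needs more than $T/2$ observables. At fixed accuracy, the gap between the two classes of models is at most polylogarithmic in $T$.

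## 1 Introduction

### 1.1 Linear models for nonlinear dynamics

Koopman operator methods replace a differential equation

$$\dot x=f(x),\qquad x\in\Omega\subset\mathbb R^d, \tag{1}$$

by a linear system. One chooses a dictionary of observables $\psi=(\psi_1,\dots,\psi_N)$ and matrices $A,C$, and predicts the flow $\Phi^t$ of (1) by

$$\Phi^t(x)\approx Ce^{tA}\psi(x). \tag{2}$$

Exact formulae of this kind are exceptional. The value of the method therefore depends on the dimension $N$ needed for a given accuracy and horizon.

### 1.2 The size of the dictionary

Zhang and Zuazua [24] analyzed finite element dictionaries and found a dimension that is exponential in $d$. They concluded by asking what characterizes the systems that admit accurate Galerkin projections of low dimension, and how rare these systems are. They named chaos as a likely obstruction.

We answer the first question for long horizons, over all dictionaries. The cost of prediction is $T$ times the bandwidth occupied by the absolutely continuous spectrum, once energy $\varepsilon^2$ has been discarded. Positive entropy forces linear growth in $T$, but so does integrable shear, while some mixing flows have sublinear growth. In the uniform norm a second obstruction appears, which is combinatorial.

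## 2 Koopman models

### 2.1 Definitions

Let $\Omega$ be a bounded domain and $X=\overline\Omega$. We assume that $f$ is $C^1$ and that $\Phi^t(X)\subset X$ for $t\ge0$. After a cutoff away from $X$, $f$ has compact support. The trajectories $y_x(t)=\Phi^t(x)$, $x\in X$, are then defined and uniformly bounded on $\mathbb R$. We write $g(x)=x$, and $\mu$ for the normalized Lebesgue measure on $\Omega$.

The Koopman operator $\mathcal K=f\cdot\nabla$ is the generator of $\varphi\mapsto\varphi\circ\Phi^t$ on $C(X)$. Its domain is denoted by $\mathcal D$. We consider three nested classes of approximations $p(t,x)$ of the flow.

1. A **separated model** of dimension $N$ is $p(t,x)=C(t)\psi(x)$, with $\psi:X\to\mathbb C^N$ and $C:[0,T]\to\mathbb C^{d\times N}$ bounded and Borel.
2. A **linear predictor** is a separated model of the autonomous form (2).
3. A **Galerkin model** of dimension $N$ is a solution $p(t,\cdot)\in V^d$ of $\partial_tp=\Pi_V\mathcal Kp$, where $V\subset\mathcal D$ has dimension $N$.

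Here $\Pi_V$ is the orthogonal projection in $L^2(\bar\mu_T)$, where

$$\bar\mu_T=\frac1T\int_0^\infty e^{-s/T}\,\Phi^s_*\mu\,ds. \tag{3}$$

This is the projection that generator EDMD estimates when the samples are taken along trajectories. If the flow preserves volume, then $\bar\mu_T=\mu$, as in [24].

With $\|y\|_T^2=\frac1T\int_0^T|y|^2dt$, we use three errors $E_2\le E_{\max}\le E_\infty$:

$$E_2^2=\int\|y_x-p(\cdot,x)\|_T^2\,d\mu(x),\qquad E_{\max}=\sup_{x\in X}\|y_x-p(\cdot,x)\|_T,\qquad E_\infty=\sup_{x\in X,\ 0\le t\le T}|y_x(t)-p(t,x)|.$$

Let $N_2(T,\varepsilon)$, $N_{\max}(T,\varepsilon)$ and $N_\infty(T,\varepsilon)$ be the least dimensions of linear predictors whose corresponding error is at most $\varepsilon$. Define $N_{\rm Gal}(T,\varepsilon)$ likewise for Galerkin models and $E_2$, and $n_\infty(T,\varepsilon)$ for separated models and $E_\infty$.

**Remark 2.1.** *If every trajectory is at distance less than $\varepsilon$ from the space $\{C(\cdot)b:b\in\mathbb C^N\}$, a partition of unity on $X$ gives a smooth $\psi$ with error at most $\varepsilon$. To bound $n_\infty$ or $N_\infty$ it thus suffices to find such a space.*

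### 2.2 Dimension estimates for Koopman models

The closest earlier results are the following.

- **Exact reductions and prescribed dictionaries.** Exact linearizing embeddings are studied in [13], and convergence on a fixed horizon in [12]. Rates based on spatial regularity deteriorate with $d$ [24, 1]. Dictionaries built from time delays or time convolutions were proposed in [10, 16]. Ours are of the latter kind.

- **Lower bounds for one invariant measure.** Voiculescu [23, Section 7] introduced the linear growth rate of the dimension of subspaces approximating the orbits of a unitary operator, and related it to the absolutely continuous spectrum. Hauser and Hölz [9] deduced lower bounds, linear in the horizon, for dynamic mode decomposition of measure-preserving maps at sufficiently small tolerance.

- **Stationary processes.** Counting degrees of freedom by time and bandwidth is classical [7, 14], and Lemma 3.1 is a form of this count. Selecting eigenvectors of the spectral density at each frequency is the principle of spectral POD [21, 5].

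We add Galerkin models that attain the lower bound at each accuracy, including for dissipative flows, and a treatment of worst-case errors, where no measure is given in advance. To our knowledge, Theorems 4.1, 5.1, 6.1 and 6.2 are new.

In Section 3 we attach a rate $R_\nu(\varepsilon)$ to each invariant measure $\nu$. In Section 4 we show that it gives the exact growth of $N_2$ and $N_{\rm Gal}$.

In Section 5 we prove that $\sup_\nu R_\nu$ governs $N_{\max}$ and $n_\infty$. The form of this statement is inspired by the variational principle of Lindenstrauss and Tsukamoto [15], which concerns covering numbers and mutual information.

In Section 6 we show that the principle fails for $N_\infty$, and we bound the failure. Section 7 contains examples.

### 2.3 Notations

We write $\mathbf e(u)=e^{2\pi iu}$, $\hat w(\xi)=\int\mathbf e(-\xi t)w(t)\,dt$, and $\check m$ for the inverse transform of $m$. The distance associated with $\|\cdot\|_T$ is $\operatorname{dist}_T$. The set $\mathcal I$ of invariant probability measures on $X$ is convex and weakly compact. The letter $c$ denotes positive constants that do not depend on $T$.

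## 3 The spectral rate of an invariant measure

### 3.1 Definition and lower bound

For $\nu\in\mathcal I$, the spectral theorem gives a finite measure $\Sigma_\nu$, with values in the positive semidefinite matrices, such that

$$\int\Phi^t(x)\,x^\top d\nu(x)=\int_{\mathbb R}\mathbf e(\xi t)\,d\Sigma_\nu(\xi).$$

Let $S_\nu(\xi)$ be the density of its absolutely continuous part, with eigenvalues $s_1(\xi),\dots,s_d(\xi)$. Let $s^*$ be the decreasing rearrangement on $(0,\infty)$ of the function $(j,\xi)\mapsto s_j(\xi)$ on $\{1,\dots,d\}\times\mathbb R$.

**Definition 3.1 (Spectral rate).** *For $\rho\ge0$ and $\varepsilon>0$,*

$$D_\nu(\rho)=\int_\rho^\infty s^*(u)\,du,\qquad R_\nu(\varepsilon)=\min\{\rho\ge0:D_\nu(\rho)\le\varepsilon^2\},\qquad R^*(\varepsilon)=\sup_{\nu\in\mathcal I}R_\nu(\varepsilon).$$

The function $D_\nu$ is continuous, and strictly decreasing as long as it is positive. Hence $D_\nu(\rho)<\varepsilon^2$ for $\rho>R_\nu(\varepsilon)$. Moreover $R_\nu\equiv0$ if and only if $\Sigma_\nu$ is singular.

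If $f\in C^{r-1}$ and $B_r=\max_X|\mathcal K^rg|$, then $\int|2\pi\xi|^{2r}d\operatorname{tr}\Sigma_\nu\le B_r^2$. Keeping the frequencies $|2\pi\xi|\le(B_r/\varepsilon)^{1/r}$ gives

$$R^*(\varepsilon)\le\frac d\pi\Big(\frac{B_r}\varepsilon\Big)^{1/r}. \tag{4}$$

For a Borel field of Hermitian matrices $0\le M(\xi)\le I$, put $\mathcal L(M,\nu)=\int\operatorname{tr}[(I-M)\,d\Sigma_\nu]$. Computing the trace in an eigenbasis of $S_\nu$ and rearranging, we get

$$\mathcal L(M,\nu)\ge\int\operatorname{tr}[(I-M)S_\nu]\,d\xi\ge D_\nu\Big(\int\operatorname{tr}M\,d\xi\Big). \tag{5}$$

**Lemma 3.1.** *If $\nu\in\mathcal I$ and $W\subset L^2(0,T;\mathbb C^d)$ has dimension $N$, then*

$$\int\operatorname{dist}_T(y_x,W)^2\,d\nu(x)\ge D_\nu(N/T).$$

*Proof.* Let $w_1,\dots,w_N$ be a basis of $W$, orthonormal for $\|\cdot\|_T$ and extended by zero. Set $M=T^{-2}\sum_j\hat w_j\hat w_j^*$. Bessel's inequality for the functions $t\mapsto\mathbf e(\xi t)v$ gives $M\le I$. Plancherel's identity gives $\int\operatorname{tr}M=N/T$. By the definition of $\Sigma_\nu$, the integral in the statement equals $\mathcal L(M,\nu)$, and (5) applies. □

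### 3.2 Filters

Let $\mathcal M_\rho$ be the convex set of smooth, compactly supported fields $0\le M\le I$ with $\int\operatorname{tr}M<\rho$. For $M\in\mathcal M_\rho$ we define the continuous observable

$$g_M(x)=\int_{\mathbb R}\check M(s)\,\Phi^{-s}(x)\,ds.$$

By the spectral theorem,

$$\mathcal L(M,\nu)=\int x^\top(x-g_M(x))\,d\nu,\qquad \|g-g_M\|^2_{L^2(\nu)}=\int\operatorname{tr}[(I-M)^2d\Sigma_\nu]\le\mathcal L(M,\nu). \tag{6}$$

In particular $\mathcal L(M,\cdot)$ is affine and continuous on $\mathcal I$.

**Definition 3.2.** *A filter is a finite sum $m=\sum_j\chi_jv_jv_j^*$ with $m\le I$, where the $v_j\in\mathbb C^d$ are unit vectors and $\chi_j:\mathbb R\to[0,1]$ is smooth and supported in a compact interval $I_j$. Its bandwidth is $\sum_j|I_j|$.*

A filter of bandwidth less than $\rho$ belongs to $\mathcal M_\rho$.

**Lemma 3.2.** *Let $\rho>0$.*

*(i) For $\nu\in\mathcal I$, the infimum of $\mathcal L(\cdot,\nu)$ equals $D_\nu(\rho)$, both over $\mathcal M_\rho$ and over the filters of bandwidth less than $\rho$.*

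*(ii) For $M\in\mathcal M_\rho$, $0<\theta<1$ and $\eta>0$, there is a filter $m$ of bandwidth less than $\rho/(1-\theta^2)$ such that $I-m\le\theta^{-2}(I-M)+\eta I$.*

*Proof.* Let $P$ be a compactly supported step function whose values are orthogonal projections. Its convolution with a nonnegative mollifier is a filter. As the mollifier concentrates, the bandwidth tends to $\int\operatorname{tr}P$, and the filter tends to $P$ away from the jumps.

(i) Both infima are at least $D_\nu(\rho)$ by (5). Let $\rho'<\rho$. Selecting the largest eigenvalues of $S_\nu$ gives a Borel field of projections $P_0$ with $\int\operatorname{tr}P_0\le\rho'$ and $\int\operatorname{tr}[(I-P_0)S_\nu]=D_\nu(\rho')$. Redefine $P_0=I$ on a Lebesgue null set that carries the singular part of $\Sigma_\nu$. Then $\mathcal L(P_0,\nu)=D_\nu(\rho')$.

In $L^1(d\xi+\operatorname{tr}\Sigma_\nu)$, we approximate $P_0$ by a field taking finitely many projection values. By regularity of the measure, we then approximate it by a step function $P$ as above whose jumps are not atoms. It remains to mollify and to let $\rho'\to\rho$.

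(ii) Let $M_0$ be the step function obtained by freezing $M$ on a fine grid. Let $P$ be the spectral projection of $M_0$ for the interval $[1-\theta^2,1]$. Then

$$(1-\theta^2)P\le M_0,\qquad \theta^2(I-P)\le I-M_0.$$

Mollify these inequalities. Since $M$ is uniformly continuous with compact support, a fine enough grid and a narrow enough mollifier give the result. □

### 3.3 Linear prediction of a filtered observable

**Proposition 3.1.** *Let $m$ be a filter of bandwidth less than $\rho$. For large $T$ there is a linear predictor $p_T$ of dimension at most $\rho T-d$, with dictionary in $\mathcal D$, such that*

$$\sup_{[0,T]\times X}\Big(|p_T-g_m\circ\Phi^t|+|(\partial_t-\mathcal K)p_T|\Big)=O(T^{-2}). \tag{7}$$

*Proof.* We have $g_m=\sum_jh_jv_j$, where $h_j(\Phi^tx)=(\check\chi_j*v_j^*y_x)(t)$. Fix $\eta>0$ and $w_0\in C_c^\infty(-\eta,1+\eta)$ equal to $1$ on $[0,1]$. Put $w(s)=w_0(s/T)$, $T'=(1+2\eta)T$, $\xi_k=k/T'$ and

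$$\psi_{jk}(x)=\frac1{T'}\int w(s)\,\mathbf e(-\xi_ks)\,h_j(\Phi^sx)\,ds.$$

These functions belong to $\mathcal D$. Expanding $w(s)h_j(\Phi^sx)$ in a Fourier series gives

$$h_j(\Phi^tx)=\sum_{k\in\mathbb Z}\mathbf e(\xi_kt)\,\psi_{jk}(x),\qquad 0\le t\le T. \tag{8}$$

We define $p_T=\sum\mathbf e(\xi_kt)\psi_{jk}(x)v_j$, the sum being restricted to the pairs with $\operatorname{dist}(\xi_k,I_j)\le\eta$. For small $\eta$ and large $T$ there are at most $\rho T-d$ such pairs.

Now $T'\psi_{jk}(x)$ is the integral of the bounded function $v_j^*y_x$ against the Fourier transform of $G(\xi)=\chi_j(\xi)\hat w(\xi_k-\xi)$. We have $\|\hat G\|_{L^1}\le c\|G\|_{H^1}$ and $\hat w(\xi)=T\hat w_0(T\xi)$. So for every $q$, the omitted terms satisfy

$$\|\psi_{jk}\|_\infty\le c_q\,\big(T\operatorname{dist}(\xi_k,I_j)\big)^{-q}.$$

By (8), $p_T$ and $\partial_tp_T$ are therefore within $O(T^{-2})$ of $g_m\circ\Phi^t$ and $(\mathcal Kg_m)\circ\Phi^t$ respectively.

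Finally, $\mathcal Kp_T$ is given by the same construction with $\mathcal Kh_j$ in place of $h_j$, that is, with $2\pi i\xi\chi_j$ in place of $\chi_j$. Hence it is also within $O(T^{-2})$ of $(\mathcal Kg_m)\circ\Phi^t$. □

## 4 Mean-square predictions

### 4.1 Flows with an asymptotic law

The Lebesgue measure is in general not invariant, so we have to identify the invariant measure that describes its trajectories.

**Definition 4.1.** *Suppose that there is a probability measure $\gamma$ on $X\times X$ with marginals $\mu$ and $\lambda$, such that $\lambda$ is absolutely continuous with respect to some element of $\mathcal I$ and*

$$\int|\Phi^t(x)-\Phi^t(x')|^2\,d\gamma(x,x')\xrightarrow[t\to\infty]{}0.$$

*By the ergodic theorem in $L^1$, $\frac1L\int_0^L\Phi^s_*\lambda\,ds$ converges in total variation to some $\nu\in\mathcal I$. We call $\nu$ the asymptotic law of the flow.*

In this case $\mu_T:=\frac1T\int_0^T\Phi^s_*\mu\,ds$ converges weakly to $\nu$, and so do the Abel means $\bar\mu_T$.

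Volume-preserving flows have the asymptotic law $\mu$. The condition also holds if almost every trajectory converges to an equilibrium. For $C^2$ flows in which almost every trajectory tends to one of finitely many hyperbolic attractors, it follows from the absolute continuity of the stable foliation. The law $\nu$ is then the combination of the SRB measures [2], weighted by the volumes of their basins.

### 4.2 The exact dimension of Galerkin models

**Theorem 4.1.** *If the flow has the asymptotic law $\nu$, then for every $\varepsilon>0$*

$$\lim_{T\to\infty}\frac{N_2(T,\varepsilon)}T=\lim_{T\to\infty}\frac{N_{\rm Gal}(T,\varepsilon)}T=R_\nu(\varepsilon).$$

*The spaces attaining this rate can be chosen to contain the coordinates $g_i$, and so that the Galerkin solution with initial value $g$ has $E_2\le3\varepsilon$.*

*For an arbitrary flow, $\limsup_T N_{\rm Gal}(T,\varepsilon)/T\le R^*(\varepsilon)$.*

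*Proof.* **Lower bound.** Take a linear predictor of dimension $N$ with $E_2\le\varepsilon$, and let $W=\{t\mapsto Ce^{tA}b:b\in\mathbb C^N\}$. The function $\Delta_T(x)=\operatorname{dist}_T(y_x,W)$ is bounded by $\max_X|x|$. The coupling $\gamma$ gives $\|\Delta_T\|_{L^2(\lambda)}\le\varepsilon+o(1)$, uniformly in the predictor.

Let $L=\sqrt T$. Since $W$ is invariant under time translations,

$$(T-L)\,\Delta_{T-L}(\Phi^sx)^2\le T\,\Delta_T(x)^2,\qquad0\le s\le L.$$

We average in $s$ and integrate against $\lambda$. Convergence in total variation and Lemma 3.1 give

$$D_\nu\Big(\frac N{T-L}\Big)\le\int\Delta_{T-L}^2\,d\nu\le\varepsilon^2+o(1).$$

Thus $\liminf N_2/T\ge R_\nu(\varepsilon)$. Galerkin models are linear predictors, so $N_{\rm Gal}\ge N_2$.

**Upper bound.** Let $\rho>R_\nu(\varepsilon)$. By Lemma 3.2(i) and (6), there is a filter $m$ of bandwidth less than $\rho$ with $\varepsilon':=\|g-g_m\|_{L^2(\nu)}<\varepsilon$. By (7),

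$$E_2(p_T)=\|g-g_m\|_{L^2(\mu_T)}+o(1)=\varepsilon'+o(1).$$

Let $V$ be spanned by the dictionary of $p_T$ and the $g_i$, so that $\dim V\le\rho T$. An integration by parts in (3) gives

$$2\operatorname{Re}\langle\mathcal K\varphi,\varphi\rangle_{L^2(\bar\mu_T)}=\frac1T\Big(\|\varphi\|^2_{L^2(\bar\mu_T)}-\|\varphi\|^2_{L^2(\mu)}\Big),\qquad\varphi\in\mathcal D. \tag{9}$$

If $p$ is a Galerkin solution in $V^d$, then $z=p-p_T$ solves $\partial_tz=\Pi_V\mathcal Kz-\Pi_V(\partial_t-\mathcal K)p_T$. By (7) and (9), the function

$$G(t)=e^{-t/T}\|z(t)\|^2_{L^2(\bar\mu_T)}+\frac1T\int_0^te^{-s/T}\|z(s)\|^2_{L^2(\mu)}\,ds$$

satisfies $G'\le cT^{-2}\sqrt G$ on $[0,T]$. Consequently

$$E_2(p)\le\varepsilon'+\sqrt e\,\|z(0)\|_{L^2(\bar\mu_T)}+o(1).$$

The choice $p(0)=p_T(0)$ gives $E_2(p)\le\varepsilon$ for large $T$. For $p(0)=g$ we have $\|z(0)\|_{L^2(\bar\mu_T)}\to\varepsilon'$, and $1+\sqrt e<3$.

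With the first choice we used only that $\mu_T\to\nu$. For an arbitrary flow, every sequence $T\to\infty$ has a subsequence along which $\mu_T$ converges to an invariant measure. This gives the last assertion. □

By (4), every flow with $f\in C^{r-1}$, chaotic or not, thus has Galerkin models of dimension at most $\big(\frac d\pi(B_r/\varepsilon)^{1/r}+o(1)\big)T$. In contrast with finite elements, the exponent of $\varepsilon$ does not involve $d$.

## 5 A variational principle

We now ask for one model that is accurate for all initial conditions. No assumption is made on the dynamics.

**Theorem 5.1.** *Let $0<\varepsilon\le1$ and $0<\theta<1$. Then*

$$R^*(\varepsilon)\le\liminf_{T\to\infty}\frac{N_{\max}(T,\varepsilon)}T\le\limsup_{T\to\infty}\frac{N_{\max}(T,\varepsilon)}T\le\frac{R^*(\theta\varepsilon)}{1-\theta^2}. \tag{10}$$

*The limit $\mathcal W(\varepsilon)=\lim_Tn_\infty(T,\varepsilon)/T$ exists. If $f\in C^{r-1}$ with $r\ge2$, then for all $\delta>0$*

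$$R^*(\varepsilon)\le\mathcal W(\varepsilon)\le\frac{R^*(\theta\delta)}{1-\theta^2}+c\,\delta\,\varepsilon^{-1-1/r}, \tag{11}$$

*where $c$ depends only on $f$, $\Omega$ and $r$.*

We use two classical results.

- **Minimax theorem [3].** Let $\mathcal M$ be convex and $\mathcal I$ compact and convex. If $\mathcal L$ is affine in each variable and continuous on $\mathcal I$, then $\inf_{\mathcal M}\max_{\mathcal I}\mathcal L=\max_{\mathcal I}\inf_{\mathcal M}\mathcal L$.
- **Kashin–Garnaev–Gluskin theorem [11, 6].** For $1\le k\le n$ there is a $k$-dimensional subspace of $\mathbb C^n$ whose $\ell^\infty$ distance to any vector $b$ is at most $c_0\sqrt{\log(en/k)/k}\,\|b\|_{\ell^2}$. The constant $c_0$ is absolute.

*Proof.* Both lower bounds hold for every $T$, by Lemma 3.1.

**Step 1: one filter for all invariant measures.** Here $\varepsilon>0$ is arbitrary. Let $\rho>R^*(\theta\varepsilon)$, so that $D_\nu(\rho)<\theta^2\varepsilon^2$ for each $\nu$. Lemma 3.2(i) and the minimax theorem give $M\in\mathcal M_\rho$ with $\max_\nu\mathcal L(M,\nu)<\theta^2\varepsilon^2$.

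The masses of the $\Sigma_\nu$ are uniformly bounded. So Lemma 3.2(ii) and (6) give a filter $m$, of bandwidth less than $\rho/(1-\theta^2)$, for which the continuous function $F=|g-g_m|^2$ satisfies $\max_\nu\int F\,d\nu<\varepsilon^2$.

Every weak limit of time averages along orbit segments of length $T\to\infty$ is invariant. Hence

$$\limsup_{T\to\infty}\ \max_{x\in X}\frac1T\int_0^TF(\Phi^tx)\,dt<\varepsilon^2.$$

The predictor of Proposition 3.1 therefore has $E_{\max}\le\varepsilon$ for large $T$. This proves (10).

**Step 2: uniformity in time.** Concatenating models shows that $n_\infty(\cdot,\varepsilon)$ is subadditive. It is also nondecreasing, so $\mathcal W(\varepsilon)$ exists.

Divide $[0,T]$ into equal intervals whose length is a small multiple of $\varepsilon^{1/r}$. Let $Q$ be the orthogonal projection onto the piecewise polynomials of degree less than $r$. Then $\|y_x-Qy_x\|_\infty\le\varepsilon/3$, and for large $T$ the rank of $Q$ is $n\le c\,\varepsilon^{-1/r}T$. The Legendre coefficients $b$ of a function $u$ in the range of $Q$ satisfy

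$$\|u\|_\infty\le c\|b\|_{\ell^\infty},\qquad\|b\|_{\ell^2}\le c\sqrt n\,\|u\|_T.$$

Take a predictor $p$ of dimension $N_{\max}(T,\delta)$ with $E_{\max}\le\delta$. The remainders $Q(y_x-p(\cdot,x))$ have coefficients of $\ell^2$ norm at most $c\delta\sqrt n$. For $0<a<1$, the Kashin–Garnaev–Gluskin theorem gives one space of dimension $\lceil an\rceil$ that approximates all of them uniformly, within

$$c\delta\sqrt{\log(e/a)/a}\le c\delta/a.$$

Choose $a=3c\delta/\varepsilon$, or take the whole range of $Q$ if this number is at least $1$. Adding the span of the functions $Qp(\cdot,x)$, we obtain a space within $2\varepsilon/3$ of every trajectory. By Remark 2.1,

$$n_\infty(T,\varepsilon)\le N_{\max}(T,\delta)+c\,\delta\,\varepsilon^{-1-1/r}T+1.$$

Step 1, with $\delta$ in place of $\varepsilon$, now gives (11). □

**Corollary 5.1.** *The following are equivalent:*

1. *$\Sigma_\nu$ is singular for every $\nu\in\mathcal I$;*
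2. *$N_{\max}(T,\varepsilon)=o(T)$ for every $\varepsilon>0$;*
3. *$n_\infty(T,\varepsilon)=o(T)$ for every $\varepsilon>0$.*

*Moreover, for any $f\in C^\infty$, any $a>0$ and all small enough $\varepsilon$,*

$$R^*(\varepsilon)\le\mathcal W(\varepsilon)\le(1+a)R^*(\varepsilon^{1+a})+a.$$

*Proof.* The first condition means $R^*\equiv0$. The equivalences follow from (10), and from (11) with $r=2$ and $\delta\to0$. For the last bound, take $(1-\theta^2)^{-1}=1+a$, $\delta=\varepsilon^{1+a}/\theta$ and $r>1/a$. □

## 6 Linear predictors in the uniform norm

### 6.1 Failure of the variational principle

The space added in Step 2 above is not invariant under time translations. This cannot be repaired.

**Theorem 6.1.** *There is a $C^\infty$ flow on a box in $\mathbb R^4$ whose invariant measures are all carried by equilibria and one periodic orbit, and such that*

$$N_\infty(T,1/16)>T/2\qquad\text{for all large }T.$$

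*For this flow $R^*\equiv0$, so that $N_{\max}$ and $n_\infty$ are $o(T)$ at every accuracy.*

Logarithmic losses are known to occur when Kashin subspaces are required to be spanned by characters (see Bourgain's example in [8]). Here we must also allow arbitrary complex exponents and Jordan blocks, and we need test vectors that are sparse at all scales.

**Proposition 6.1.** *There is a closed shift-invariant set $Z\subset\{0,1\}^{\mathbb Z}$, whose only invariant probability measure is the Dirac mass at the zero sequence, with the following property. Let $n$ be large, $N\le n/2$, $B\in\mathbb C^{N\times N}$ and $v\in\mathbb C^N$. Then some $z\in Z$ satisfies*

$$\max_{0\le t<n}|z_t-v^\top B^tb|\ge1/8\qquad\text{for all }b\in\mathbb C^N.$$

*Proof.* We identify $\{0,\dots,n-1\}$ with $\mathbb Z_n$. Norms and inner products refer to the uniform probability measure. Let $W$ be the space of the sequences $(v^\top B^tb)_{0\le t<n}$, let $P$ be the orthogonal projection onto $W^\perp$, and let $\mathbf e_k(t)=\mathbf e(kt/n)$. We construct an element of $W^\perp$ that has half of its $L^1$ mass on a sparse set.

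**Step 1: localization in frequency.** The cyclic shift $(\sigma y)_t=y_{t+1}$ maps $W$ into $W+\mathbb C\mathbf 1_{\{n-1\}}$. So $W\cap\sigma W$ and $W\cap\sigma^{-1}W$ have codimension at most one in $W$. It follows that

$$\sigma P-P\sigma=(I-P)\sigma P-P\sigma(I-P)$$

is a sum of two operators of rank at most one and norm at most one.

Let $P_{lk}=\langle P\mathbf e_k,\mathbf e_l\rangle$, and let $|l-k|$ be the distance in $\mathbb Z_n$. The commutator has entries $(\mathbf e(l/n)-\mathbf e(k/n))P_{lk}$, and $|\mathbf e(l/n)-\mathbf e(k/n)|\ge4|l-k|/n$. By the Cauchy–Schwarz inequality and Parseval's identity,

$$|P_{lk}|^2\le\frac{u_k\,u'_l}{16\,|l-k|^2},\qquad l\ne k,$$

where $u,u'\ge0$ have mean at most $2$ on $\mathbb Z_n$. The function $u''_k=\sum_{l\ne k}u'_l|l-k|^{-3/2}$ has mean at most $11$.

Since $\operatorname{tr}P\ge n/2$, at least $n/3$ indices satisfy $P_{kk}\ge1/4$. By Markov's inequality, at least $n/6$ of them also satisfy $u_k\le24$ and $u''_k\le132$. For these indices, $Y^k=\overline{\mathbf e_k}\,P\mathbf e_k$ satisfies

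$$\|Y^k\|_1\ge\tfrac14,\qquad\|Y^k\|_2\le1,\qquad\sum_l|l|^{1/2}|\langle Y^k,\mathbf e_l\rangle|^2\le200. \tag{12}$$

The last two bounds define a set whose covering numbers in $L^1$ are bounded independently of $n$.

**Step 2: concentration, one scale at a time.** Put $\delta_j=2^{-j-2}$, $c_j=2^{-j-4}$, $b_0=3/4$ and $b_j=(1-\delta_j)b_{j-1}$. Then $b_j>1/2$ for all $j$.

We claim that for each $j\ge0$ there are positive numbers $n_j,a_j,\gamma_j$ and a function $H_j$, all independent of $n$ and $W$, with the following property. For $n\ge n_j$ there are a set $J\subset\mathbb Z_n$ with $|J|\ge a_jn$ and, for $k\in J$, functions $Y^k$ and sets $E^k$ such that:

(a) $\mathbf e_kY^k\in W^\perp$.

(b) $\|Y^k\|_1\le H_j(1)$, and for every $\eta>0$ the family $(Y^k)$ splits into at most $H_j(\eta)$ classes of $L^1$ diameter at most $\eta$.

(c) $\|Y^k\mathbf 1_{E^k}\|_1-b_j\|Y^k\|_1\ge c_j$.

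(d) For each $1\le i\le j$, the set $E^k$ is contained in a set $\{t:\operatorname{dist}(\alpha t+\vartheta,\mathbb Z)\le\delta_i\}$ with $\gamma_i\le\alpha\le\delta_i$.

For $j=0$ this follows from (12), with $E^k=\mathbb Z_n$. Assume it for $j-1$. Choose $L$ such that the Fejér kernel $F(\vartheta)=\sum_{|p|\le L}F_p\,\mathbf e(p\vartheta)$ has mass at least $1-\delta_j$ on $[-\delta_j,\delta_j]$. Recall that $F\ge0$, $\int_0^1F=1$, $F_p\ge0$ and $\sum F_p=L+1$.

Let $\eta=c_{j-1}/(8(L+1))$. By (b), there is a set $J'\subset J$, of density at least $a'=a_{j-1}/H_{j-1}(\eta)$ in $\mathbb Z_n$, on which the $Y^k$ differ by at most $\eta$.

By Szemerédi's theorem [20], there is an integer $Q$ such that every subset of $\{1,\dots,Q\}$ of density at least $a'/2$ contains an arithmetic progression of length $2L+1$. We use it with the averaging argument of Varnavides [22]. Let $n\ge Q/\delta_j$ and $q=\lfloor\delta_jn/Q\rfloor$. For at least $a'n/2$ values of $k_0\in\mathbb Z_n$, the set $\{1\le p\le Q:k_0+pq\in J'\}$ has density at least $a'/2$, and so contains such a progression.

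There are at most $Q^2$ possible progressions. Hence there are one difference $h\in\{q,2q,\dots,Qq\}$ and a set $J''$ of density at least $a_j:=a'/(2Q^2)$ such that

$$k+ph\in J'\qquad\text{for all }k\in J'',\ |p|\le L.$$

The number $\alpha=h/n$ lies in $[\gamma_j,\delta_j]$, where $\gamma_j:=\delta_j/(2Q)$. For $k\in J''$ and $\vartheta\in[0,1]$, set

$$Y^{k,\vartheta}(t)=\sum_{|p|\le L}F_p\,\mathbf e\big(p(\alpha t+\vartheta)\big)\,Y^{k+ph}(t),\qquad E^{k,\vartheta}=E^k\cap\{t:\operatorname{dist}(\alpha t+\vartheta,\mathbb Z)\le\delta_j\}.$$

The function $\mathbf e_kY^{k,\vartheta}$ is a linear combination of the $\mathbf e_{k+ph}Y^{k+ph}$, so (a) holds. Property (d) is clear. Property (b) holds with a new function $H_j$, since $Y^{k,\vartheta}$ depends in a uniformly Lipschitz way on $\vartheta$ and on $2L+1$ members of the previous family.

For (c), let $\tilde Y^{k,\vartheta}(t)=F(\alpha t+\vartheta)Y^k(t)$. Integrating in $\vartheta$ gives

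$$\int_0^1\Big(\|\tilde Y^{k,\vartheta}\mathbf 1_{E^{k,\vartheta}}\|_1-b_j\|\tilde Y^{k,\vartheta}\|_1\Big)d\vartheta\ge(1-\delta_j)\,c_{j-1}\ge\tfrac34c_{j-1}.$$

Moreover $\|Y^{k,\vartheta}-\tilde Y^{k,\vartheta}\|_1\le(L+1)\eta=c_{j-1}/8$. So for each $k\in J''$, some $\vartheta$ gives (c) with $c_j=c_{j-1}/2$. This proves the claim. We take the $n_j$ to be strictly increasing integers.

**Step 3: the set $Z$.** For $n_j\le n<n_{j+1}$, call a subset of $\{0,\dots,n-1\}$ admissible if it satisfies (d). Subsets of admissible sets are admissible. Let $Z$ be the closure of the set of all translates of indicator functions of admissible sets, viewed as subsets of $\mathbb Z$.

Fix $i\ge1$. The $i$-th set in (d) meets $m$ consecutive integers in at most

$$(m\alpha+2)(2\delta_i/\alpha+1)\le3\delta_im+6/\gamma_i$$

points. Admissible sets with $n<n_i$ have fewer than $n_i$ points. Thus every $z\in Z$ has at most $3\delta_im+6/\gamma_i+n_i$ ones in any window of length $m$. As $i$ is arbitrary, every invariant measure on $Z$ gives probability zero to $\{z_0=1\}$.

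Finally, given $W$, Step 2 provides $y\in W^\perp$ and an admissible set $E$ with $\|y\mathbf 1_E\|_1>\frac12\|y\|_1$. Splitting according to the signs of $\operatorname{Re}y$ and $\operatorname{Im}y$, we find $E'\subset E$ with $|\langle\mathbf 1_{E'},y\rangle|>\frac18\|y\|_1$. For all $w\in W$,

$$\tfrac18\|y\|_1<|\langle\mathbf 1_{E'}-w,y\rangle|\le\|\mathbf 1_{E'}-w\|_\infty\|y\|_1.$$

We take $z=\mathbf 1_{E'}$. □

*Proof of Theorem 6.1.* Take a Smale horseshoe, realized as the time-one map of a smooth, compactly supported, $1$-periodic vector field in the plane. After a conjugacy, we may assume that the first coordinate of each point of the horseshoe is within $1/32$ of its symbol $z_0\in\{0,1\}$.

Embed the suspension in $\mathbb R^3$ as a solid torus of revolution about the first axis, and cut the field off outside this torus. We obtain a smooth field $f_0$, compactly supported in an open cube. For each $z\in\{0,1\}^{\mathbb Z}$, it has a trajectory whose first coordinate at integer times $t$ is within $1/32$ of $z_t$.

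Let $\Gamma$ be the compact invariant set corresponding to $Z$. Let $\kappa\ge0$ be smooth and vanish exactly on $\Gamma$. The product of the closed cube with $[0,1]$ is forward invariant for

$$f(x,s)=(1-s)\big(f_0(x),\ \kappa(x)+s\big).$$

An invariant measure integrates $\dot s\ge0$ to zero, so it is carried by $\{s=1\}\cup(\Gamma\times\{0\})$. The first set consists of equilibria. The second carries only the measure on the periodic orbit $z=0$. Each $\Sigma_\nu$ is thus supported in $\mathbb Z$, and Corollary 5.1 applies.

Now consider a predictor with $E_\infty\le1/16$. Its first coordinate approximates every $z\in Z$ within $3/32<1/8$ at the times $0,\dots,\lfloor T\rfloor$. Proposition 6.1, with $B=e^A$ and $n=\lfloor T\rfloor+1$, gives $N>n/2>T/2$. □

### 6.2 The size of the gap

The obstruction above cannot change the power of $T$.

**Theorem 6.2.** *For every flow there is $c=c(f,\Omega)$ such that, for $T\ge2$ and $0<\varepsilon\le1$,*

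$$n_\infty(T,4\varepsilon)\le N_\infty(T,4\varepsilon)\le c\,\varepsilon^{-2}\log^5(2T/\varepsilon)\;n_\infty(T,\varepsilon).$$

The proof is given in Appendix A.

## 7 Examples

**Positive entropy.** If the topological entropy is positive, some $\nu\in\mathcal I$ has positive entropy. By the Rokhlin–Sinai theorem [17], the time-one map has Lebesgue spectrum on the orthogonal complement of its Pinsker factor. If $\Sigma_\nu$ were singular, the coordinates would be measurable with respect to this factor. Since they generate the Borel sets, the entropy would vanish. So $R^*\not\equiv0$, and $N_{\max}$, $n_\infty$ and $N_\infty$ grow at least linearly for small $\varepsilon$.

**Integrable shear.** On the unit disc of $\mathbb C=\mathbb R^2$, let $\dot z=2\pi i|z|^2z$. This flow preserves $\mu$, and the frequency $|z|^2$ is uniformly distributed on $[0,1]$. The density $S_\mu$ has the single nonzero eigenvalue $|\xi|/2$ on $[-1,1]$. Hence $D_\mu(\rho)=\frac12(1-\rho/2)_+^2$, and Theorem 4.1 gives

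$$N_{\rm Gal}(T,\varepsilon)\sim2(1-\sqrt2\,\varepsilon)\,T,\qquad0<\varepsilon<1/\sqrt2.$$

All ergodic measures of this flow have pure point spectrum. The supremum defining $R^*$ therefore cannot be restricted to ergodic measures.

**Mixing with sublinear dimension.** Fayad [4] constructed smooth, uniquely ergodic, mixing flows on $\mathbb T^3$ with purely singular spectrum. Take the product of such a flow with $\dot s=-s$ on $[-1,1]$, embedded in $\mathbb R^4$. There is no nonconstant eigenfunction on the attractor. Nevertheless $N_{\rm Gal}$, $N_{\max}$ and $n_\infty$ are all $o(T)$.

## 8 Conclusion

The results are collected in the following table.

| Models | Error | Growth of the dimension |
|---|---|---|
| Galerkin models, linear predictors | $E_2$ | $(R_\nu(\varepsilon)+o(1))T$, where $\nu$ is the asymptotic law |
| Linear predictors | $E_{\max}$ | $o(T)$ for all $\varepsilon$ if and only if all $\Sigma_\nu$ are singular |
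| Separated models | $E_\infty$ | the same criterion |
| Linear predictors | $E_\infty$ | the criterion is necessary but not sufficient; the gap is at most polylogarithmic |

Three questions remain open.

**Sublinear growth of $N_\infty$.** We have no necessary and sufficient condition for $N_\infty=o(T)$, and we do not know the exact size of the gap in Theorem 6.2.

**Unweighted projections.** For dissipative flows, stability over long horizons comes from the weight (3), through the identity (9). We have not treated the projection in $L^2(\mu)$, for which the energy estimate allows exponential growth.

**Learning the dictionary.** The filter does not depend on $T$, and by (6) its quality is a time average along trajectories. The dictionary itself is built from the flow. Evaluating it at new initial conditions is a regression problem, whose cost is not estimated here.

## A Proof of Theorem 6.2

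The first inequality is clear. For the second, we sample frequencies at random, as in [18], and we use Maurey's empirical method in the manner of [19]. Constants depend only on $f$ and $\Omega$.

Put $\ell=\log(2T/\varepsilon)$ and $n=n_\infty(T,\varepsilon)$. We may assume $n\ge1$. Piecewise constant approximation gives $n\le cT/\varepsilon$.

**Step 1: a Fourier representation.** Let $h=2^{-J}T$, where $J\ge0$ is the least integer with $2h\max_X|f|\le\varepsilon$. Then $J\le c\ell$. Take an optimal separated model and freeze $C(t)$ on intervals of length $h$. Its error is at most $2\varepsilon$. By John's theorem, applied to the space $\{C(\cdot)b\}$ with the uniform norm, we may choose the basis so that $\|C(t)\|\le1$ and $|\psi(x)|\le c\sqrt n$.

For $L=h,2h,4h,\dots,T/2$, put

$$C_L=L^{-1}C\,\mathbf 1_{[0,L]},\qquad\psi_{L,x}(s)=\psi(\Phi^sx)\,\mathbf 1_{[0,4L]}(s).$$

Since $\Phi^t=\Phi^s\circ\Phi^{t-s}$, the convolution $C_L*\psi_{L,x}$ is within $2\varepsilon$ of $y_x$ on $[L,4L]$.

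Let $\chi$ be smooth, even, nonincreasing on $\mathbb R_+$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Put $\chi_L(t)=\chi(t/2L)-\chi(t/L)$. On $[0,T]$, the function

$$u_x(t)=\chi(t/h)\,x+\sum_L\chi_L(t)\,(C_L*\psi_{L,x})(t)$$

is within $2\varepsilon$ of $y_x$. We claim that there is a weight $\omega\ge0$, independent of $x$, such that

$$\int\omega\le1,\qquad\int\frac{|\hat u_x|^2}{\omega}\le cn\ell^2,\qquad\int_{|\xi|>\Xi}\omega\le\frac{cT}{h^2\Xi}\quad(\Xi>0). \tag{13}$$

Let $\omega_L=(L/d)\|\hat C_L\|_F^2$, where $\|\cdot\|_F$ is the Frobenius norm. By Plancherel's identity, $\int\omega_L\le1$ and $\int|\hat C_L\hat\psi_{L,x}|^2/\omega_L\le cn$. The total variation of $C_L$ is at most $c/h$, so $\omega_L\le cT/(h\xi)^2$.

After multiplication by $\chi_L$ we use the weight $|\hat\chi_L|*\omega_L/\|\hat\chi_L\|_{L^1}$. By the Cauchy–Schwarz inequality, the bound $cn$ is multiplied by the constant $\|\hat\chi_L\|_{L^1}^2$. For the first term of $u_x$ we use the normalized weight proportional to $|\hat\chi(h\xi)|$. The average of these $J+1$ weights satisfies (13), again by the Cauchy–Schwarz inequality.

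By (13), there is $\Xi\ge1$ with $\log\Xi\le c\ell$ such that discarding the frequencies $|\xi|>\Xi$ changes $u_x$ uniformly by at most $\varepsilon$. We discard them, and replace $\omega$ by a probability density on $[-\Xi,\Xi]$ that dominates it there.

**Step 2: sampling the frequencies.** Let $K\ge2$ and $\ell'=\ell+\log K$. We claim that there are $\xi_1,\dots,\xi_K$ with the following property. If $\tau$ is a complex measure on $[0,T]$ of total variation $1$, and $F(\xi)=\int\mathbf e(\xi t)\,d\tau(t)$ vanishes at all the $\xi_j$, then

$$\int|F|^2\omega\le c\,\ell'^3/K. \tag{14}$$

Any such $F$ is an average of functions $\xi\mapsto\mathbf e(\xi t+\vartheta)$. On $[-\Xi,\Xi]$, these have a uniform $1/(4K)$-net with at most $e^{c\ell'}$ elements. For dyadic $s\in[1/K,1]$, let $\mathcal F_s$ be the set of averages of $\lceil c\ell'/s^2\rceil$ elements of the net. Then $\log|\mathcal F_s|\le c\ell'^2/s^2$.

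Draw the $\xi_j$ independently from $\omega$. A set of measure $a$ contains none of them with probability at most $e^{-aK}$. By a union bound, we can fix the $\xi_j$ so that, for every $s$ and every $F'\in\mathcal F_s$,

$$\max_j|F'(\xi_j)|\le s/2\quad\Longrightarrow\quad\omega\{|F'|>s/2\}\le\frac{c\ell'^2}{s^2K}.$$

Given $F$ and $s$, sample independently from the average defining $F$ and round to the net. This gives a random $F'\in\mathcal F_s$. By Hoeffding's inequality, at each $\xi\in[-\Xi,\Xi]$ the probability that $|F'-F|>s/2$ is at most $1/(4K)$.

Hence some $F'$ satisfies $|F'-F|\le s/2$ at all the $\xi_j$, and also outside a set of $\omega$-measure at most $1/K$. If $F$ vanishes at the $\xi_j$, we conclude that $\omega\{|F|>s\}\le c\ell'^2/(s^2K)$. Multiplying by $s^2$ and summing over dyadic $s$ gives (14).

**Step 3: duality.** By (13) and (14), every such $\tau$ satisfies

$$\Big|\int u_x\,d\tau\Big|^2=\Big|\int\hat u_xF\,d\xi\Big|^2\le\frac{cn\ell^2\ell'^3}K.$$

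Take $K=\lceil c_1n\ell^5\varepsilon^{-2}\rceil$. For $c_1$ large enough, the right-hand side is at most $\varepsilon^2/(4d)$. By the Hahn–Banach theorem, each coordinate of $u_x$ is then within $\varepsilon/(2\sqrt d)$ of the span of the $\mathbf e(\xi_jt)$ in $C[0,T]$.

Every trajectory is thus within $7\varepsilon/2$ of a $\mathbb C^d$-valued exponential sum with these frequencies. By Remark 2.1, $N_\infty(T,4\varepsilon)\le dK$. □
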